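# Finding the Minimum of a Smooth Function by Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for locating the global minimum of a function $f$ on $[0,1]^d$ are studied when a query reveals only which of two points has the smaller value. This restriction is shown not to change the optimal rate for any finite order of smoothness. One deterministic algorithm, with no parameters, uses $n$ comparisons and has error $O(n^{-r/d})$ on the unit ball of $C^r$ for every $r>0$. This is the optimal order for algorithms that see exact values. If $r>1$ and $f$ satisfies a level set condition of order $0<s<d$, the same algorithm attains the bound $O(n^{-r/(d-s)})$ that Cohen, DeVore, Petrova and Wojtaszczyk obtained from values, without the logarithm they pay for not knowing the semi-norm. This rate is optimal when $s$ is an integer. Since only the order of the values is used, the smoothness need hold only after an unknown increasing transformation of $f$, with the error measured on the transformed scale. A second algorithm gives rates independent of the number of variables for classes whose Kolmogorov widths decay fast enough. Only queries are counted, and not the computation between them.

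**Keywords:** computing minima, comparison queries, adaptive methods, moduli of smoothness, high dimension

**MSC numbers:** Primary 65K99, 68Q25; Secondary 41A25, 90C56

## 1 Introduction

We consider the problem of locating the minimum $m(f)$ of a continuous function $f$ on $\Omega:=[0,1]^d$ when the values of $f$ are hidden. The only access to $f$ is by *comparisons*: we name two points $x,y$ and are told the sign of $f(x)-f(y)$. An algorithm makes $n$ comparisons, each depending on the earlier answers, and then names a point $\hat x_n$. Its error is

$$E_n(f):=f(\hat x_n)-m(f).\tag{1.1}$$

One evaluation of $f$ at $\hat x_n$ then gives $m(f)$ to the same accuracy.

The benchmark is what can be done with $n$ exact values. Write $r=r_0+\beta$ with $r_0\ge0$ an integer and $0<\beta\le1$. Let $|f|_{C^r}$ be the largest of the norms $\|D^\alpha f\|_{L_\infty}$, $0<|\alpha|\le r_0$, and of the $\beta$-Hölder constants of $D^\alpha f$, $|\alpha|=r_0$. On the ball $|f|_{C^r}\le M$, the optimal error from values has order $Mn^{-r/d}$, see [14]. Faster rates are possible under the following condition of Perevozchikov [15], studied further in [8, 4].

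**Level Set Condition of Order $s$:** *We write $f\in\mathcal L(s,L)$ if*

$$|\{x\in\Omega: f(x)\le m(f)+\delta\}|\le L\delta^s\quad\text{for all }\delta>0.\tag{1.2}$$

For integer $r$, $0<s<d$ and $f\in\mathcal L(s,L)$ with $|f|_{C^r}\le M$, Cohen, DeVore, Petrova and Wojtaszczyk [4] obtain from values the bound

$$E_n(f)\le C(d,r,s)\,M\Big(\frac{LM^s}{n}\Big)^{\frac r{d-s}}\tag{1.3}$$

when $r$ and $M$ are known. Their universal algorithm, which knows $r$ but not $M$, loses a power of $\log M$.

These results use smoothness by fitting polynomials to values. Comparisons do not permit this, since they cannot even distinguish $x_1$ from $x_1^3$. Returning the best point of a grid gives the error $O(n^{-\min(r,2)/d})$. The tree searches of Munos [13] and of Bartlett, Gabillon and Valko [1] use only the order of the values, but their guarantees on a ball of $C^r$ also stop improving at $r=2$. The ranking method of Malherbe and Vayatis [12] assumes that the order induced by $f$ belongs to a prescribed family, such as the orders induced by polynomials. Other comparison methods are of descent type, see [9, 16]. We know of no earlier comparison algorithm whose guarantee for global minimization improves on $n^{-2/d}$ over a ball of $C^r$.

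Our main result is that values are not needed to reach the optimal rate. Let $\operatorname{osc}f:=\max f-\min f$, and let

$$\omega_R(f,t):=\sup\{|\Delta_v^Rf(x)|:\ |v|\le t,\ x,\ x+Rv\in\Omega\}$$

be the modulus of smoothness of order $R$. We construct in §3 one deterministic comparison algorithm such that, for every continuous $f$, every $R\ge2$ and every $n$,

$$E_n(f)\le C(d,R)\Big[\omega_R(f,n^{-1/d})+\exp\big(-c(d,R)\,n^{\frac1{2dR}}\big)\operatorname{osc}f\Big].\tag{1.4}$$

In particular,

$$E_n(f)\le C(d,r)\,|f|_{C^r}\,n^{-r/d}\quad\text{for every } r>0.\tag{1.5}$$

On Sobolev and Besov balls of smoothness $r>d/p$ in $L_p$, the embedding theorem and (1.4) give the rate $n^{-r/d+1/p}$. This too is the optimal order for algorithms using values [14, 17]. The same algorithm satisfies (1.3) for all real $r>1$ and $0<s<d$, without being given $r$, $M$, $s$ or $L$. For $r>1$ it therefore removes the logarithm from the universal bound of [4], while using less information.

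There is also a consequence when values are available. If $f=\psi\circ g$ with $\psi$ strictly increasing, our algorithm runs on $f$ exactly as on $g$. All of the above bounds then hold for $g(\hat x_n)-m(g)$ under assumptions on $g$ alone. The function $\psi$ is unknown and need not be continuous.

The proof of (1.4) has two parts, both in §2. We first show that a function close to a fixed finite dimensional space can be minimized with logarithmically many comparisons, up to five times its distance from that space. Doing this on every cube of a grid would lose a logarithm. We then show that a cube which contains the minimum and needs many comparisons must rank unusually low among its neighbors. A tournament finds such cubes at constant average cost.

The universal algorithm is given in §3. The constants in §2 grow very quickly with $d$ and $R$, and in §4 we give a different algorithm whose number of comparisons is polynomial in the dimension of the approximating space. It rests on a pigeonhole argument of Kane, Lovett, Moran and Zhang [10], which is the closest earlier technique known to us. Applied cube by cube, it would give (1.5) only up to powers of $\log n$. Lower bounds are proved in §5.

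Throughout, $\operatorname{osc}_S$ is the oscillation on $S$, $m(f,S)$ is the minimum on $S$, and $\operatorname{dist}_S$ is the distance in $C(S)$. Ties are broken by a fixed rule. Constants $c,C$ may change from line to line.

## 2 Core algorithms

We shall use the standard volume bound: in a normed space of dimension $D$, a subset of a ball of radius $b$ whose points are at mutual distance at least $a$ has at most $(1+2b/a)^D$ elements.

### 2.1 Core algorithm for functions near a linear space

Let $X$ be compact, and let $V\subset C(X)$ be a linear space containing the constants. Let $\bar V$ be $V$ modulo constants, and assume that $1\le D:=\dim\bar V<\infty$. Fix an integer $T\ge1$. For nonempty $S\subset X$, define a norm on $\bar V$ by

$$\|P\|_S:=\max\{\operatorname{osc}_SP,\ 2^{-T}\operatorname{osc}_XP\}.$$

Let $B_S$ be its unit ball, and put

$$\rho_S(x,y):=\max_{P\in B_S}|P(x)-P(y)|.$$

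Then $|P(x)-P(y)|\le\rho_S(x,y)\|P\|_S$, and $S$ has diameter at most $1$ for $\rho_S$. The pseudometric $\rho_S$ comes from the dual norm on $\bar V^*$, so the volume bound applies to it.

The algorithm repeatedly discards a neighborhood of the *worst* point in a net. The neighborhood is measured in the geometry of the set that remains.

**ELIM(X,V,T)** *Put $S_0:=X$, and do the following for $t=0,1,\dots$ as long as $S_t\ne\emptyset$.*

**STEP $t$:** *With $\rho_t:=\rho_{S_t}$, choose a maximal set $Z_t\subset S_t$ whose points are at mutual distance greater than $1/4$. Find a point $z_t\in Z_t$ at which $f$ is largest, and put*

$$S_{t+1}:=\{x\in S_t:\ \rho_t(x,z_t)>1/4\}.$$

*The output $\hat x$ is the point among the $z_t$ at which $f$ is smallest.*

**Theorem 2.1** *For every $f\in C(X)$, the following hold.*

(i) **ELIM(X,V,T)** *stops after at most $9^D(16D+1)^D(DT+1)$ comparisons.*

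(ii) *Its output satisfies*

$$f(\hat x)-m(f,X)\le5\operatorname{dist}_X(f,V)+2^{-T}\operatorname{osc}_Xf.\tag{2.1}$$

**Proof:** (i) Write $B_t:=B_{S_t}$. These balls increase with $t$, and $B_0\subset B_t\subset2^TB_0$. Fix a basis of $\bar V$ and let

$$\Delta_t:=\max\{|\det(P_1,\dots,P_D)|:\ P_1,\dots,P_D\in B_t\}.$$

Then $\Delta_t$ is nondecreasing and $\Delta_0\le\Delta_t\le2^{DT}\Delta_0$. Group the steps according to the value of $\lfloor\log_2(\Delta_t/\Delta_0)\rfloor$. There are at most $DT+1$ groups.

Let $t$ be the first step of a group, and let $P_1,\dots,P_D$ attain $\Delta_t$. If $v$ is in the same group and $P=\sum_ic_iP_i\in B_v$, Cramer's rule gives $|c_i|\le\Delta_v/\Delta_t\le2$. Hence $B_v\subset2DB_t$, and so $\rho_v\le2D\rho_t$.

If $v<w$ are in this group, then $z_w\in S_{v+1}$. It follows that

$$\rho_t(z_v,z_w)\ge\frac{\rho_v(z_v,z_w)}{2D}>\frac1{8D}.$$

All these points lie in $S_t$, so the group has at most $(16D+1)^D$ steps. Since $\#Z_t\le9^D$, each step uses at most $9^D$ comparisons, including one for the final choice of $\hat x$.

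(ii) Let $P\in V$ attain $\eta:=\operatorname{dist}_X(f,V)$, and let $x^*$ be a minimizer of $f$. By (i), the sets $S_t$ become empty, so $x^*\in S_t\setminus S_{t+1}$ for some $t$. Put $\nu:=\|P\|_{S_t}$.

Whenever $\rho_t(x,y)\le1/4$, we have $|f(x)-f(y)|\le\nu/4+2\eta$. In particular,

$$f(z_t)\le f(x^*)+\nu/4+2\eta.\tag{2.2}$$

Every $y\in S_t$ is within $1/4$ of a point of $Z_t$, and $z_t$ is the worst point of $Z_t$. Thus

$$f(y)\le f(z_t)+\nu/4+2\eta\le f(x^*)+\nu/2+4\eta,$$

and therefore $\operatorname{osc}_{S_t}P\le\nu/2+6\eta$.

If $\nu=\operatorname{osc}_{S_t}P$, this gives $\nu\le12\eta$. Otherwise $\nu=2^{-T}\operatorname{osc}_XP\le2^{-T}\operatorname{osc}_Xf+\eta$. In both cases (2.1) follows from (2.2), because $f(\hat x)\le f(z_t)$. □

### 2.2 Core algorithm for higher smoothness

Fix $R\ge2$, and let $\Pi$ be the space of polynomials of total degree less than $R$. Let $\mathcal D_j$ be the set of closed dyadic cubes in $\Omega$ of sidelength $2^{-j}$, and let $c_Q$ be the center of $Q$. In this subsection, constants depend only on $d$ and $R$.

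We recall three facts. The first is Whitney's inequality (see [5]), together with a standard property of the modulus:

$$\operatorname{dist}_A(f,\Pi)\le C\omega_R(f,2^{-j}),\quad A\in\mathcal D_j;\qquad \omega_R(f,2^ut)\le2^{uR}\omega_R(f,t),\quad u=0,1,\dots\tag{2.3}$$

The second follows from the equivalence of norms on $\Pi$. If $Q\subset A$ are cubes whose sidelengths are in the ratio $2^{-u}$, then

$$\operatorname{osc}_QP\le C_12^{-u}\operatorname{osc}_AP,\quad P\in\Pi.\tag{2.4}$$

The third is the Remez inequality of Brudnyi and Ganzburg [3]. For a cube $A$, a nonzero $P\in\Pi$ and $\lambda>0$,

$$|\{x\in A:\ |P(x)|\le\lambda\|P\|_{L_\infty(A)}\}|\le4d\,\lambda^{1/R}|A|.\tag{2.5}$$

Now fix $k\ge0$ and $f\in C(\Omega)$. Let $\eta$ be the smallest number such that

$$\operatorname{dist}_A(f,\Pi)\le2^{uR}\eta,\quad A\in\mathcal D_{k-u},\quad0\le u\le k.\tag{2.6}$$

By (2.3), $\eta\le C\omega_R(f,2^{-k})$. Let $Q^*\in\mathcal D_k$ contain a minimizer $x^*$ of $f$.

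The number of comparisons that Theorem 2.1 requires on $Q^*$ depends on the ratio $\operatorname{osc}_{Q^*}f/\eta$, which the algorithm cannot observe. The next lemma shows that a large ratio is visible in the ranking of the centers.

**Lemma 2.2** *There is a constant $\kappa=\kappa(d,R)\ge2^d$ with the following property. Let $2\le u\le k$, let $A\in\mathcal D_{k-u}$ contain $Q^*$, and suppose that $\operatorname{osc}_Af>2^{u(R+1)}\eta$. Then at most $\kappa2^{u(d-1/R)}$ cubes $Q\in\mathcal D_k$ contained in $A$ satisfy $f(c_Q)\le f(c_{Q^*})$.*

**Proof:** Put $\eta_A:=2^{uR}\eta$. Choose $P\in\Pi$ with $\|f-P\|_{L_\infty(A)}\le\eta_A$, and let $b:=\operatorname{osc}_AP$. Since $\eta_A<2^{-u}\operatorname{osc}_Af$ and $u\ge2$, we have $b\ge\frac12\operatorname{osc}_Af>0$ and $\eta_A\le2^{1-u}b$. Also $P(x^*)\le m(P,A)+2\eta_A$.

If $Q$ is one of the cubes in question and $x\in Q$, then (2.4), used on $Q$ and on $Q^*$, gives

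$$\begin{aligned}P(x)&\le P(c_Q)+C_12^{-u}b\le P(c_{Q^*})+2\eta_A+C_12^{-u}b\\&\le P(x^*)+2\eta_A+2C_12^{-u}b\le m(P,A)+(8+2C_1)2^{-u}b.\end{aligned}$$

The polynomial $P-m(P,A)$ has norm $b$ on $A$. By (2.5), the union of these cubes has measure at most $C2^{-u/R}|A|$. Each of them has measure $2^{-ud}|A|$, and the lemma follows. □

We define

$$q_u:=\lceil\kappa2^{u(d-1/R)}\rceil,\qquad T_u:=(R+1)(u+1)+\lceil2^{u/(2R)}\rceil.$$

As in successive halving [11], the survivors of each round receive more effort. Here the competition takes place inside dyadic cubes of increasing size.

**CORE(R,k)** *The algorithm takes a continuous function $f$ and does the following.*

**STEP 0:** *Put $\mathcal S_0:=\mathcal D_k$, and run* **ELIM**$(Q,\Pi,T_0)$ *for each $Q\in\mathcal S_0$.*

**STEP $u=1,\dots,k$:** *For each $A\in\mathcal D_{k-u}$, consider the cubes of $\mathcal S_{u-1}$ contained in $A$. Keep the $q_u$ of them with the smallest values $f(c_Q)$, or all of them if there are fewer. The cubes kept form $\mathcal S_u$. Run* **ELIM**$(Q,\Pi,T_u)$ *for each $Q\in\mathcal S_u$.*

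*The output $\hat x$ is the best of the points returned by these runs.*

**Theorem 2.3** *For every $f\in C(\Omega)$, the following hold.*

(i) **CORE(R,k)** *uses at most $C(d,R)2^{kd}$ comparisons.*

(ii) *Its output satisfies*

$$f(\hat x)-m(f)\le C(d,R)\,\omega_R(f,2^{-k})+2^{-2^{k/(2R)}}\operatorname{osc}f.\tag{2.7}$$

**Proof:** (i) We have

$$\#\mathcal S_u\le2^{(k-u)d}q_u\le2\kappa\,2^{kd-u/R}.$$

Any prescribed number of smallest elements of a list can be selected with a number of comparisons linear in the length of the list [2]. Forming $\mathcal S_u$ therefore costs at most $C\#\mathcal S_{u-1}$ comparisons. By Theorem 2.1, the total is at most

$$C2^{kd}\sum_{u\ge0}T_u2^{-u/R},$$

and this series converges.

(ii) Suppose first that $Q^*\in\mathcal S_k$. Then (2.1), applied on $Q^*$ with $T=T_k$, gives (2.7).

Otherwise $Q^*\in\mathcal S_{u-1}\setminus\mathcal S_u$ for some $u\le k$. Since $q_1\ge2^d$, we have $u\ge2$. Let $A\in\mathcal D_{k-u}$ contain $Q^*$. As $Q^*$ was not kept, Lemma 2.2 shows that

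$$\operatorname{osc}_{Q^*}f\le\operatorname{osc}_Af\le2^{u(R+1)}\eta.$$

In Step $u-1$, **ELIM** was run on $Q^*$ with $T_{u-1}\ge u(R+1)$. By (2.1) and (2.6), that run returned a point at which $f\le m(f)+6\eta$. □

## 3 Universal algorithms

The algorithm **CORE** needs no bound on the size of $f$, but it does not profit from small level sets. For that purpose we use a dyadic tree as in [4]. We cannot prune by a numerical threshold, so we prune by rank, as in [1].

**TREE(R,k,W)** *Given positive integers $k$ and $W$, put $\Gamma_0:=\{\Omega\}$ and do the following for $j=0,\dots,k$.*

**STEP $j$:** *For each $Q\in\Gamma_j$, let $x_Q$ be the output of* **ELIM**$(Q,\Pi,Rk)$. *Mark the $W$ cubes of $\Gamma_j$ with the smallest values $f(x_Q)$, and also the $W$ cubes with the smallest values $f(c_Q)$. Mark all cubes if there are fewer than $W$. The children of the marked cubes form $\Gamma_{j+1}$.*

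*The output is the best of all the points $x_Q$.*

Since $\#\Gamma_j\le2^{d+1}W$, this algorithm uses at most $C(d,R)Wk^2$ comparisons.

**Remark 3.1** If $|f|_{C^r}\le M$ and $r\le R$, then $\omega_R(f,t)\le CMt^r$ and $\operatorname{osc}f\le CM$. Hence (2.1) and (2.3) give

$$f(x_Q)\le m(f,Q)+C_2M2^{-jr},\quad Q\in\Gamma_j,\quad 0\le j\le k,\tag{3.1}$$

with $C_2=C_2(d,r,R)$. Let $Q_0^*\supset Q_1^*\supset\cdots$, with $Q_j^*\in\mathcal D_j$, be cubes containing a minimizer. Suppose that $Q_j^*\in\Gamma_j$. If at most $W$ cubes of $\Gamma_j$ satisfy $f(x_Q)\le f(x_{Q_j^*})$, or at most $W$ satisfy $f(c_Q)\le f(c_{Q_j^*})$, then $Q_{j+1}^*\in\Gamma_{j+1}$.

Both **CORE** and **TREE** can be run on any face of $\Omega$ of dimension $e\ge1$, including $\Omega$ itself. Choose $C_*=C_*(d,R)\ge1$ so that they use at most $C_*2^{ke}-1$ and $C_*Wk^2-1$ comparisons there, respectively. Given a budget $n$, put

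$$n_R:=\frac{n}{3^{d+1}R^2}.$$

**UNIV(n)** *The algorithm takes a continuous function $f$ and does the following.*

**STEP 1:** *For each $R\ge2$ and each face of dimension $e\ge1$, run* **CORE(R,k)** *on that face with the largest $k\ge0$ such that $C_*2^{ke}\le n_R$, if there is one.*

**STEP 2:** *For each $R\ge2$, each such face and each $k\in\{1,2,4,\dots\}$, run* **TREE(R,k,W)** *on that face with $W:=\lfloor n_R/(C_*k^3)\rfloor$, if $W\ge1$.*

**STEP 3:** *Output the best of the points obtained and, if $n_2\ge1$, of the vertices of $\Omega$. If there are no candidates, output any point.*

There are $3^d$ faces, counting vertices. Each pair of a face and an order $R$ accounts for at most $3n_R$ comparisons, including its share of Step 3. Since $\sum_{R\ge2}R^{-2}<1$, the algorithm uses at most $n$ comparisons.

For a function with $|f|_{C^r}\le M$, we write

$$N_j:=\#\{Q\in\mathcal D_j:\ m(f,Q)\le m(f)+M2^{-jr}\}.$$

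Counts of this kind govern the cost of the tree algorithms that use values [15, 13, 4].

**Theorem 3.2** *For every $n\ge1$, the error of* **UNIV(n)** *has the following properties.*

(i) *The bound (1.4) holds for every $f\in C(\Omega)$ and every $R\ge2$. In particular, (1.5) holds for every $r>0$.*

(ii) *If $r>0$, $|f|_{C^r}\le M$, $k\ge1$ and $n\ge C(d,r)\,k^3\max_{j\le k}N_j$, then $E_n(f)\le C(d,r)M2^{-kr}$.*

(iii) *If $r>1$, $0<s<d$, $|f|_{C^r}\le M$ and $f\in\mathcal L(s,L)$, then*

$$E_n(f)\le C(d,r,s)\,M\Big(\frac{LM^s}{n}\Big)^{\frac r{d-s}}.\tag{3.2}$$

**Proof:** (i) If **CORE(R,k)** is run on $\Omega$, then $2^k\ge c(d,R)n^{1/d}$, and (1.4) follows from (2.7) and (2.3). If it is not run, then $n\le C(d,R)$, and (1.4) follows from $E_n(f)\le\operatorname{osc}f$. To obtain (1.5), take $R:=\max\{2,\lceil r\rceil\}$. We keep this value of $R$ for the rest of the proof.

(ii) Let $k'$ be the power of two in $[k,2k)$, and consider the run of **TREE**$(R,k',W)$ on $\Omega$. Fix an integer $a\ge0$ with $2^{ar}\ge C_2$. By the assumption on $n$, we have $W\ge2^{ad}\max_{j\le k}N_j$.

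Suppose that $j\le k$ and $Q_j^*\in\Gamma_j$. By (3.1), every $Q\in\Gamma_j$ with $f(x_Q)\le f(x_{Q_j^*})$ satisfies

$$m(f,Q)\le m(f)+M2^{-(j-a)r}.$$

If $j\ge a$, the ancestor of $Q$ in $\mathcal D_{j-a}$ is counted by $N_{j-a}$, so there are at most $2^{ad}N_{j-a}\le W$ such cubes. If $j<a$, there are at most $2^{ad}\le W$ cubes in all. By Remark 3.1 and induction, $Q_k^*\in\Gamma_k$. Now (3.1) gives (ii).

(iii) Put $\Lambda:=LM^s$. Since $\operatorname{osc}f\le dM$, condition (1.2) gives $\Lambda\ge d^{-s}$. We shall show that, for a suitable $C_3=C_3(d,r,s)$ and every $k\ge1$,

$$n\ge C_3\Lambda2^{k(d-s)}\quad\Longrightarrow\quad E_n(f)\le CM2^{-kr}.\tag{3.3}$$

Taking the largest admissible $k$ then proves (3.2). If no $k$ is admissible, (3.2) follows from $E_n(f)\le dM$.

Let $x^*$ be a minimizer. Let $F$ be the face containing $x^*$ in its relative interior, and let $i$ be the codimension of $F$. We consider two cases.

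**CASE $i\ge s$:** If $F$ is a vertex, it is a candidate in Step 3. Otherwise $2^{k(d-i)}\le2^{k(d-s)}$, so **CORE** is run on $F$ with a level at least $k$, provided $C_3$ is large enough. Then (3.3) follows from (2.7).

**CASE $i<s$:** Put $\gamma:=\min\{r,2\}>1$. Taylor's formula gives

$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le CM|y-x|^\gamma,\quad x,y\in\Omega.\tag{3.4}$$

We work with the dyadic cubes of $F$ of sidelength $h=2^{-j}$, and let $Q_j^*$ be nested cubes of this kind containing $x^*$. The derivatives of $f$ along $F$ vanish at $x^*$, so

$$f(c_{Q_j^*})\le m(f)+CMh^\gamma.$$

Let $Q$ be any dyadic cube of $F$ of sidelength $h$ with $f(c_Q)\le f(c_{Q_j^*})$. If $v$ is a coordinate vector parallel to $F$, then $c_Q\pm hv/2\in Q$, and $f\ge m(f)$ at both points. Hence (3.4) gives $|\partial_vf(c_Q)|\le CMh^{\gamma-1}$. Using (3.4) again, we find that $f\le m(f)+CMh^\gamma$ on all of $Q$.

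Since $f$ is Lipschitz, a bound of the same form holds on the box obtained by thickening $Q$ into $\Omega$ by $h^\gamma$ in each of the $i$ normal directions. These boxes have disjoint interiors and measure $h^{d-i+\gamma i}$. By (1.2), the number of such cubes $Q$ is at most

$$C\Lambda h^{\gamma s}h^{-(d-i+\gamma i)}=C\Lambda2^{j\sigma_i},\qquad\sigma_i:=d-s-(\gamma-1)(s-i).\tag{3.5}$$

Because $\max\{\sigma_i,0\}<d-s$, we have

$$k^3\max_{j\le k}2^{j\sigma_i}\le C(d,r,s)\,2^{k(d-s)}.$$

Let $k'$ again be the power of two in $[k,2k)$. If $C_3$ is large enough, the run of **TREE**$(R,k',W)$ on $F$ has $W$ at least as large as (3.5) for every $j\le k$. By Remark 3.1, applied to the centers, $Q_k^*\in\Gamma_k$. Thus (3.1) proves (3.3). □

**Remark 3.3** The proof gives $E_n(f)=O(n^{-r/\sigma})$ for every $\sigma>\max\{d-\lceil s\rceil,\sigma_{\lceil s\rceil-1}\}$. When $r>1$ and $s$ is not an integer, this is faster than (3.2). Part (iii) does not cover $r\le1$. We also do not know how far the factor $k^3$ in (ii) can be reduced.

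## 4 Finding the minimum in high dimensions

The number of comparisons in Theorem 2.1 is more than exponential in $D$. We now make it polynomial, at the price of a larger factor in the error. The number of variables plays no role in this section, except through $D$.

Let $X$, $V$ and $D$ be as in §2.1. Give $\bar V$ the norm $\|P\|:=\operatorname{osc}_XP$, with dual norm $\|\cdot\|_*$. The functionals $\ell_{x,y}(P):=P(y)-P(x)$ have norm at most $1$. Fix $0<\delta\le1/2$.

Given $P_0\in\bar V$, we construct a *chain* $z_1,z_2,\dots$ without making any queries. Let $z_1$ minimize $P_0$ on $X$. Suppose that $z_1,\dots,z_i$ have been chosen, and write $\ell_j:=\ell_{z_j,z_{j+1}}$. We call $y\in X$ *covered* if

$$\Big\|\ell_{z_1,y}-\sum_{j<i}c_j\ell_j\Big\|_*<\delta\quad\text{for some }c_j\in\{0,1,2\}.\tag{4.1}$$

If every point is covered, the chain stops. Otherwise, let $z_{i+1}$ minimize $P_0$ on the compact set of uncovered points. This set decreases with $i$, so $\ell_j(P_0)\ge0$ for all $j$.

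The next lemma is an adaptation of the pigeonhole argument in [10].

**Lemma 4.1** *The chain stops at a point $z_{p+1}$ with $p\le CD\log(D/\delta)$, where $C$ is absolute.*

**Proof:** Suppose that $z_{p+1}$ is defined. We claim that the $2^p$ sums $\sum_{j\le p}\beta_j\ell_j$, with $\beta_j\in\{0,1\}$, are at mutual distance at least $\delta$.

If not, let $i$ be the last index at which the coefficients of two close sums differ. Then $\|\ell_i-\sum_{j<i}a_j\ell_j\|_*<\delta$ for some $a_j\in\{-1,0,1\}$. Since $\ell_{z_1,z_{i+1}}=\ell_i+\sum_{j<i}\ell_j$, the point $z_{i+1}$ satisfies (4.1) with $c_j=a_j+1$. This contradicts its choice.

The sums lie in a ball of radius $p$. Hence $2^p\le(1+2p/\delta)^D$, which gives the stated bound. □

We use these chains in a method of centers of gravity.

**HD(X,V,δ)** *Put $\tau:=8D\delta$ and $G:=\{P\in\bar V:\|P\|\le2\}$, and repeat the following steps.*

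**STEP 1:** *Construct the chain for the centroid $P_0$ of $G$. Compare $z_j$ with $z_{j+1}$ for every $j$ such that $\min_G\ell_j<-\tau$.*

**STEP 2:** *If one of these comparisons shows that $f(z_{j+1})<f(z_j)$, choose one such $j$, replace $G$ by $G\cap\{\ell_j\le2\delta\}$, and return to Step 1. Otherwise output $\hat x:=z_1$.*

**Theorem 4.2** *There is an absolute constant $C$ such that the following hold.*

(i) **HD(X,V,δ)** *uses at most $CD^2\log(D/\delta)\log(1/\delta)$ comparisons.*

(ii) *If $f\in C(X)$ satisfies $\operatorname{osc}_Xf\le M$ and $\operatorname{dist}_X(f,V)\le\delta M$ for some $M>0$, then*

$$f(\hat x)-m(f,X)\le CD^2\log(D/\delta)\,\delta M.\tag{4.2}$$

**Proof:** (i) Consider a replacement of $G$ in Step 2, and choose $P_1\in G$ with $\ell_j(P_1)=-b<-\tau$. The dilation with center $P_1$ and ratio $b/(b+2\delta)$ maps the new body into $G\cap\{\ell_j\le0\}$. This set is contained in $G\cap\{\ell_j\le\ell_j(P_0)\}$.

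By Grünbaum's theorem [7], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The volume of $G$ is therefore multiplied by at most

$$\Big(1+\frac1{4D}\Big)^D\Big(1-\frac1e\Big)<0.82.$$

On the other hand, $G$ always contains the ball $\|P\|\le2\delta$. There are thus at most $CD\log(1/\delta)$ replacements, and (i) follows from Lemma 4.1.

(ii) Comparisons are unchanged by scaling, so we may assume that $M=1$. Choose $P^*\in V$ with $\|f-P^*\|_{C(X)}\le\delta$. Then $\|P^*\|\le2$. If $f(z_{j+1})<f(z_j)$, then $\ell_j(P^*)\le2\delta$, so $P^*$ always remains in $G$.

In the final round, every $j$ satisfies either $\min_G\ell_j\ge-\tau$ or $f(z_{j+1})\ge f(z_j)$. In both cases $\ell_j(P^*)\ge-\tau$. Every $y\in X$ is covered, so (4.1) gives

$$P^*(y)-P^*(z_1)\ge-2p\tau-2\delta.$$

Hence $f(z_1)-m(f,X)\le2p\tau+4\delta$, and Lemma 4.1 gives (4.2). □

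**Corollary 4.3** *Let $a>2$, and let $\mathcal F\subset C(X)$ consist of functions with $\operatorname{osc}_Xf\le M$. Suppose that for each $D\ge1$ we are given a space of dimension at most $D$ which approximates every $f\in\mathcal F$ to within $MD^{-a}$. Then, for each $n\ge2$, there is a deterministic algorithm using $n$ comparisons such that*

$$E_n(f)\le C(a)\,M\,n^{1-a/2}(\log n)^{a-1},\quad f\in\mathcal F.$$

**Proof:** Add the constants to the space of dimension at most $D$, and apply Theorem 4.2 with $\delta=D^{-a}$ and $D$ of order $\sqrt n/\log n$. For bounded $n$, use $E_n(f)\le M$. □

Similarly, let $f$ be holomorphic and bounded by $M$ in a fixed complex neighborhood of $\Omega$. Polynomials of degree less than $R$ approximate $f$ to within $CM\theta^R$ for some $\theta<1$. Theorem 4.2 then gives

$$E_n(f)\le CM\exp(-cn^{1/(2d+2)}),$$

with constants depending on $d$ and the neighborhood. We do not claim that this exponent, or the one in Corollary 4.3, is optimal.

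**Remark 4.4** The model $f(x)=g(x_{i_1},\dots,x_{i_\ell})$ with unknown indices, from [6, 4], is also covered. For $d\ge2$ there is a family $\mathcal A$ of at most $2\ell e^\ell\ln d$ partitions $\mathbf A=\{A_1,\dots,A_\ell\}$ of the coordinates such that any $\ell$ indices are separated by one of them [4, (4.2)]. Run **UNIV(n)** on each function $t\mapsto f(\sum_it_i\chi_{A_i})$, and return the best of the resulting points. One of these functions is $g$, up to the order of its variables. Thus $(n+1)\#\mathcal A$ comparisons give the bounds of Theorem 3.2 with $\ell$ in place of $d$, under assumptions on $g$ alone.

## 5 Optimality

We first show that access to values would not improve the order in $n$ of (1.5), or of (3.2) when $s$ is an integer. For $s=0$ this is classical [14]. The proof is the usual one with a hidden bump.

**Theorem 5.1** *Let either $s=0$ and $r>0$, or $s\in\{1,\dots,d-1\}$ and $r>1$. For every algorithm that uses $n$ values of $f$ and outputs a point, possibly with randomization, there is an $f\in\mathcal L(s,1)$ with $|f|_{C^r}\le1$ on which the expected error is at least $c(d,r)\,n^{-r/(d-s)}$.*

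**Proof:** Write $x=(x',x'')$ with $x''\in[0,1]^{d-s}$. Divide $[0,1]^{d-s}$ into at least $2(n+1)$ cubes of equal sidelength $h\ge cn^{-1/(d-s)}$. Fix a smooth function $0\le\varphi\le1$ with maximum $1$, supported in $(0,1)^{d-s}$. Let $\varphi_Q$ be its rescaled copy on the cube $Q$, and put

$$f_0(x):=x_1+\dots+x_s,\qquad f_Q(x):=f_0(x)-c_0h^r\varphi_Q(x'').$$

If $c_0=c_0(d,r)$ is small enough, then $|f_Q|_{C^r}\le1$. Since $f_Q-m(f_Q)\ge f_0$, we also have $f_Q\in\mathcal L(s,1)$. The latter condition is void when $s=0$.

Fix the random choices of the algorithm and run it on $f_0$. The $x''$ components of its queries and of its output meet the interiors of at most $n+1$ cubes. For every other $Q$, the run on $f_Q$ is the same, and its error is at least $c_0h^r$. This applies to at least half of the cubes. Averaging over $Q$ and over the random choices proves the theorem. □

Since $n$ comparisons can be simulated with $2n$ values, the same lower bounds hold for comparisons.

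We finish with two ways in which comparisons do differ from values. The first uses the familiar counting argument, see [18].

**Theorem 5.2** *Let $f_a(x):=(x_1-a)^2$, $0\le a\le1$. Every deterministic algorithm using $n$ comparisons satisfies*

$$\sup_aE_n(f_a)\ge\tfrac14\,9^{-n}.$$

*If the $n$ pairs are chosen in advance, then*

$$\sup_aE_n(f_a)\ge\tfrac14(n+1)^{-2}.$$

**Proof:** The algorithm has at most $3^n$ possible outputs. Some $a\in[0,1]$ is at distance at least $3^{-n}/2$ from all their first coordinates, which gives the first bound.

For fixed $x$ and $y$, the difference $f_a(x)-f_a(y)$ is affine in $a$. If the pairs are fixed, all the answers are therefore constant on an open interval of values of $a$ of length at least $1/(n+1)$. The output is the same throughout that interval, which gives the second bound. □

Since $\omega_3(f_a,\cdot)=0$, the first bound shows that (1.4) needs a second term when $R\ge3$. We do not know the optimal size of that term. The first bound also shows that the linear dependence on $T$ in Theorem 2.1 is optimal.

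The second bound shows that adaptivity is essential in (1.5). With values, the rate $n^{-r/d}$ is attained by querying a fixed grid. With comparisons, no deterministic choice of pairs made in advance attains it once $r>2d$.
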